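# Gradient Consistent Formulas for Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A common way to smooth a nonsmooth function is to write it in terms of smooth functions and the plus function $(t)_+$, and then to smooth each plus function. The gradient consistency of the result depends on the formula chosen. We ask which functions have a good formula. We prove that every continuous selection of finitely many $C^1$ functions from $R^n$ to $R$ has one formula whose Chen–Mangasarian smoothing is gradient consistent at every point, for every density and all widths. No regularity or qualification condition is needed, but the formula may be exponentially long in the number of pieces. If the pieces have bounded Lipschitz gradients, we obtain a rate of consistency independent of $n$. For vector-valued maps the answer is different. We determine all piecewise affine maps with symmetric Jacobians that have a formula consistent with the Clarke Jacobian for all widths. In particular, the projection onto a convex polyhedron has such a formula if and only if the polyhedron is a box in some orthonormal coordinates.

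**Keywords** smoothing methods · plus function · gradient consistency · piecewise smooth functions · generalized Jacobian · projection

## 1 Introduction

We study functions $F:R^n\to R^r$ given by a *formula*

$$z_j=h_j(x,w_1,\dots,w_{j-1}),\quad w_j=(z_j)_+\quad(j=1,\dots,s),\qquad F(x)=g(x,w),\tag{1}$$

where $g$ and the $h_j$ are continuously differentiable and $(t)_+=\max(0,t)$. This is the class on which the smoothing methods of X. Chen [6] are built. It is also the setting of Griewank [10]. We call each occurrence of the plus function a *gate*.

Throughout, $\rho$ is a symmetric, piecewise continuous density with $\kappa=\int|u|\rho(u)du<\infty$, and $\Phi$ is its distribution function. The Chen–Mangasarian function [5]

$$\phi(t,\mu)=\int_{-\infty}^{\infty}(t-\mu u)_+\,\rho(u)\,du$$

is positively homogeneous in $(t,\mu)$, and for $\mu>0$ it satisfies

$$\nabla_t\phi(t,\mu)=\Phi(t/\mu),\qquad 0\le\phi(t,\mu)-(t)_+=\phi(-|t|,\mu)\le\kappa\mu/2.\tag{2}$$

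Given *widths* $c_1,\dots,c_s>0$, we replace $(z_j)_+$ in (1) by $\phi(z_j,c_j\mu)$ and obtain a smoothing function $\tilde F(x,\mu)$. The construction in [6] has $c_j=1$. Other widths correspond to writing $(z_j)_+$ as $c_j(z_j/c_j)_+$. Let

$$G_{\tilde F}(x)=\mathrm{con}\{V\mid D_x\tilde F(x^k,\mu_k)\to V,\ x^k\to x,\ \mu_k\downarrow0\},$$

where "con" is the convex hull. Let $\partial_BF(x)$ be the set of limits of Jacobians of $F$ at points tending to $x$, and let $\partial F(x)=\mathrm{con}\,\partial_BF(x)$ be the Clarke Jacobian. For $r=1$ we write $f$ and use gradients.

**Definition 1** A formula for $F$ is *consistent* for $\rho$ if $G_{\tilde F}(x)=\partial F(x)$ for all $x\in R^n$ and all widths.

This equality ensures that stationary points of $\tilde f(\cdot,\mu)$ accumulate, as $\mu\downarrow0$, only at Clarke stationary points of $f$. Burke, Hoheisel and Kanzow [4] prove it for compositions under assumptions that provide a chain rule, and Burke and Hoheisel [3] treat convex composite functions. For definable smoothing functions, Schechtman [17] obtains it almost everywhere. It can fail, however, precisely at the points to which a smoothing method converges. Convolution of $f$ itself is always gradient consistent [15], but it is an $n$-dimensional integral and not a smoothed formula.

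The results on compositions take the formula as given. Since a function has many formulas, we ask:

*Which functions have a consistent formula?*

For $r=1$, every function that has a formula has a consistent one, and the same formula works for every density (Theorem 2). For piecewise affine maps with symmetric Jacobians, a consistent formula exists only if the map is an affine map plus ridge terms whose hyperplanes meet transversally (Theorem 4).

Section 2 gives two examples of inconsistency. Section 3 constructs a min-max representation with prescribed active gradients. Section 4 derives gradient consistency and its rate, and section 5 treats vector-valued maps.

## 2 Motivational examples

**Example 1** Write $f(x)=x$ as $x+8(x)_+-4(2x)_+$. With unit widths,

$$\nabla_x\tilde f(x,\mu)=1+8\Phi(x/\mu)-8\Phi(2x/\mu).$$

For the uniform density on $[-\frac12,\frac12]$, the point $3\mu/8$ is a strict local minimizer of $\tilde f(\cdot,\mu)$. These points tend to $0$, although $f$ has no stationary point. In particular, [6, Theorem 1(i)] needs an additional hypothesis.

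**Example 2** Every piecewise affine function is a min-max of its affine pieces [1,14,18]. Such a representation need not be consistent. Let

$$f(x)=\min\big((x_1)_+,(x_2)_+\big)=(x_1)_+-\big((x_1)_+-(x_2)_+\big)_+.$$

Then $f=0$ near $\bar x=(0,-1)$. With unit widths, the first component of $\nabla_x\tilde f(\bar x,\mu)$ tends to $\frac12\Phi(-\kappa/2)$, which is positive for every density. The cause is that the piece $x_1$ is active in the formula at $\bar x$, although $f$ does not use it on any open set nearby.

## 3 Min-max representations with prescribed active gradients

Consider a representation $f=\min_a M_a$, where $M_a=\max_b h_{ab}$ and the $h_{ab}$ are finitely many $C^1$ functions. We call $h_{ab}$ *active* at $x$ if $h_{ab}(x)=M_a(x)=f(x)$.

In this section $f_1,\dots,f_m\in C^1(R^n)$, the sets $A_1,\dots,A_m$ are nonempty, closed and cover $R^n$, and $f=f_l$ on $A_l$. In particular, $f$ is continuous. We write $d_B$ for the distance to a set $B$.

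**Theorem 1** *The function $f$ has a min-max representation by at most $m2^{m-1}$ functions in $C^1(R^n)$ such that, for every $x$,*

$$\{\nabla h_{ab}(x)\mid h_{ab}\text{ is active at }x\}=\{\nabla f_l(x)\mid x\in A_l\}.\tag{3}$$

Fields like the right-hand side of (3) are studied in [20]. Our construction starts from the lattice formula for piecewise affine functions [1,14] and adds two corrections with vanishing gradients. One makes a piece inactive where it is not wanted. The other compensates for the first and for the curvature of the pieces. The functions $h_{ab}$ cannot in general be polynomials, even when the pieces are [12].

The first lemma is a nonlinear version of the separation property behind the lattice formula. Set

$$\omega(p,q)=\max_l\max_{y,z\in[p,q]}\|\nabla f_l(y)-\nabla f_l(z)\|.$$

This function is continuous and vanishes when $p=q$.

**Lemma 1** *For any $p,q\in R^n$ there is an index $j$ such that $A_j$ meets the segment $[p,q]$ and*

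$$f_j(q)\le f(q),\qquad f_j(p)\ge f(p)-2(m-1)\,\omega(p,q)\|p-q\|.$$

*Proof* Let $x(t)=q+t(p-q)$, $u_l(t)=f_l(x(t))$ and $u(t)=f(x(t))$. Put $\eta=2\omega(p,q)\|p-q\|$. Each derivative $(u_j-u_l)'$ varies by at most $\eta$ on $[0,1]$.

The closed sets $T_l=\{t\in[0,1]\mid x(t)\in A_l\}$ cover $[0,1]$. Set $t_0=0$. If $t_k<1$, choose $l_{k+1}$ so that $T_{l_{k+1}}$ contains a sequence strictly decreasing to $t_k$, and set $t_{k+1}=\max T_{l_{k+1}}$. Then $u=u_{l_{k+1}}$ at both $t_k$ and $t_{k+1}$. The chosen indices are distinct, so we reach $t_k=1$ for some $k\le m$.

We claim that for each $k\ge1$ there is $j\in\{l_1,\dots,l_k\}$ with

$$u_j(0)\le u(0),\qquad u_j(t_k)\ge u(t_k)-(k-1)\eta t_k.$$

For $k=1$, take $j=l_1$. Suppose $j$ works for $k$, and let $l=l_{k+1}$. If $u_l(0)\le u(0)$, then $l$ works for $k+1$. Otherwise $w=u_j-u_l$ satisfies $w(0)<0$ and $w(t_k)\ge-(k-1)\eta t_k$. By the mean value theorem, $w'>-(k-1)\eta$ at some point. Hence $w'\ge-k\eta$ on $[0,1]$, and $w(t_{k+1})\ge-k\eta t_{k+1}$. Thus $j$ works for $k+1$. The claim at $t_k=1$ proves the lemma. ∎

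**Lemma 2** *Let $B$ be nonempty and closed. Let $r:R^n\to R_+$ be continuous, with $r=0$ on $B$ and $r(p)/d_B(p)\to0$ whenever $p\notin B$ tends to a point of $B$. Then there is $e\in C^1(R^n)$ with $e=0$ and $\nabla e=0$ on $B$, and $e>r$ outside $B$. If $r\equiv0$, we can also require $e\le Cd_B^2$ for a constant $C$.*

*Proof* Take a Whitney partition of unity $\{\psi_Q\}$ of $R^n\setminus B$ [19, Chapter VI]. The smooth functions $\psi_Q\ge0$ are supported in compact cubes $Q$ of diameter $\delta_Q$. These cubes are locally finite in $R^n\setminus B$ and have bounded overlap. Moreover, $\|\nabla\psi_Q\|\le C/\delta_Q$ and $\delta_Q/C\le d_B\le C\delta_Q$ on $Q$. Define

$$e=\sum_Q\big(\delta_Q^2+\max_Qr\big)\psi_Q\ \text{ outside }B,\qquad e=0\ \text{ on }B.$$

Outside $B$, this function is smooth and exceeds $r$. As $p\to x\in B$, the cubes containing $p$ shrink to $x$, and their coefficients are $o(\delta_Q)$. Hence $e(p)=o(d_B(p))$ and $\nabla e(p)\to0$. Therefore $e$ is $C^1$ with zero gradient on $B$. The last assertion follows from $\delta_Q\le Cd_B$ on $Q$. ∎

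*Proof of Theorem 1* By Lemma 2 there are $\theta_l\in C^1(R^n)$ that vanish with their gradients on $A_l$ and satisfy $0<\theta_l\le Cd_{A_l}^2$ elsewhere. For $q\in R^n$ let

$$L(q)=\{l\mid f_l(q)\le f(q)\}.$$

For each set $L$ that occurs in this way, define

$$B_L=\mathrm{cl}\{q\mid L(q)=L\},\qquad U_L=\max_{l\in L}\,(f_l-\theta_l).$$

By continuity,

$$f_l\le f\ \text{ on }B_L\qquad\text{for all }l\in L.\tag{4}$$

Let $L(q)=L$ and $p\in R^n$. The index $j$ of Lemma 1 belongs to $L$. Since $A_j$ meets $[p,q]$, we also have $\theta_j(p)\le C\|p-q\|^2$. Consequently

$$f(p)-U_L(p)\le2(m-1)\omega(p,q)\|p-q\|+C\|p-q\|^2.\tag{5}$$

By continuity, (5) holds for all $q\in B_L$. Taking $q$ nearest to $p$, we see that $r=(f-U_L)_+$ and $B=B_L$ satisfy the assumptions of Lemma 2. Let $e_L$ be the resulting function, and put

$$h_{Ll}=f_l-\theta_l+e_L\quad(l\in L),\qquad M_L=\max_{l\in L}h_{Ll}=U_L+e_L.\tag{6}$$

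Outside $B_L$ we have $M_L>f$. On $B_L$ we have $M_L=U_L=f$, by (4) and (5). The sets $B_L$ cover $R^n$, so $f=\min_LM_L$.

It follows that $h_{Ll}$ is active at $x$ exactly when $x\in B_L$ and $f_l(x)-\theta_l(x)=f(x)$. By (4), this means $x\in B_L\cap A_l$. At such a point both corrections have zero gradient, so $\nabla h_{Ll}(x)=\nabla f_l(x)$. Conversely, if $x\in A_l$, then $l\in L(x)$ and $h_{L(x)l}$ is active at $x$. This proves (3). The number of functions is $\sum_L|L|\le m2^{m-1}$. ∎

**Example 3** For piecewise affine $f$ there is an explicit version. Let $C_1,\dots,C_N$ be the closed full-dimensional cells cut out by the hyperplanes on which two distinct pieces agree. Let $\ell_a$ be the piece used on $C_a$. Then

$$f=\min_a\ \max_{b:\ \ell_b\le\ell_a\text{ on }C_a}\ \big(\ell_b-d_{C_b}^2+2d_{C_a}^2\big).\tag{7}$$

To see this, apply Lemma 1 to the cover by cells, with $\omega=0$, and let $q\in\mathrm{int}\,C_a$ tend to the projection of $p$ onto $C_a$. The inner maximum is then at least $f+d_{C_a}^2$, and it is at most $f$ on $C_a$. A term $(a,b)$ is active exactly on $C_a\cap C_b$, where its gradient is $\nabla\ell_b$. For fixed $n$, the number of terms is polynomial in the number of pieces.

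## 4 Analysis of the smoothing functions

Let $f:R^n\to R$ be a *continuous selection* of $f_1,\dots,f_m\in C^1(R^n)$. This means that $f$ is continuous and $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x$. Every scalar function with a formula (1) is of this kind: its pieces are obtained by replacing each $(z_j)_+$ by $0$ or $z_j$.

Let $E_l=\mathrm{cl}\,\mathrm{int}\{x\mid f(x)=f_l(x)\}$. It is standard [18, Chapter 4] that $f$ is locally Lipschitz, that the $E_l$ cover $R^n$, and that

$$\partial_Bf(x)=\{\nabla f_l(x)\mid x\in E_l\}.\tag{8}$$

We discard the pieces for which $E_l$ is empty.

### 4.1 Gradient consistency

**Theorem 2** *Every continuous selection $f$ of $m$ functions in $C^1(R^n)$ has a formula with fewer than $m2^{m-1}$ gates that is consistent for every density $\rho$. Its smoothing functions satisfy*

$$|\tilde f(x,\mu)-f(x)|\le m\kappa\mu\max_jc_j\qquad\text{for all }x\in R^n.$$

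*Proof* Apply Theorem 1 with $A_l=E_l$. Evaluate each maximum in (6), and then the minimum, along a balanced binary tree, using

$$\max(a,b)=a+(b-a)_+,\qquad\min(a,b)=a-(a-b)_+.$$

This gives a formula whose leaves are the $h_{Ll}$. A path from the root to a leaf has at most $m$ min nodes and at most $m$ max nodes. Both operations are nonexpansive in the $\ell_\infty$ norm, so (2) gives the error bound at every node of the tree.

At a smoothed max node with smoothed inputs $\tilde a,\tilde b$, the gradient is

$$\Phi\Big(\frac{\tilde a-\tilde b}{c_j\mu}\Big)\nabla\tilde a+\Phi\Big(\frac{\tilde b-\tilde a}{c_j\mu}\Big)\nabla\tilde b.\tag{9}$$

At a min node the two weights are exchanged. They are nonnegative and sum to one. Hence

$$\nabla_x\tilde f(x,\mu)=\sum_{L,\ l\in L}\lambda_{Ll}(x,\mu)\nabla h_{Ll}(x)\tag{10}$$

is a convex combination, in which $\lambda_{Ll}$ is the product of the weights on the path to $h_{Ll}$.

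Suppose $h_{Ll}$ is not active at $x$. Then some node on its path has an exact value at $x$ different from that of its parent, so it loses the comparison with its sibling strictly. Its weight tends to zero as $(x^k,\mu_k)\to(x,0)$. By (3), (8) and (10), we obtain $G_{\tilde f}(x)\subseteq\partial f(x)$.

For the converse, let $x\in E_l$ and take $y^k\to x$ in $\mathrm{int}\{f=f_l\}$. The gradients (10) are locally bounded, so the inclusion just proved gives $\nabla_x\tilde f(y^k,\mu)\to\nabla f_l(y^k)$ as $\mu\downarrow0$. A diagonal sequence yields $\nabla f_l(x)\in G_{\tilde f}(x)$, and (8) completes the proof. ∎

The same proof shows that (7) gives a consistent formula.

**Corollary 1** *Let $\tilde f$ be a smoothing function from Theorem 2, and let $X$ be closed and convex with normal cone $N_X$. If $x^k\in X$, $\mu_k\downarrow0$ and $\mathrm{dist}(0,\nabla_x\tilde f(x^k,\mu_k)+N_X(x^k))\to0$, then every accumulation point $\bar x$ of $\{x^k\}$ satisfies $0\in\partial f(\bar x)+N_X(\bar x)$.*

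*Proof* Along a subsequence, $x^k\to\bar x$ and the gradients converge to some $v\in\partial f(\bar x)$. The graph of $N_X$ is closed, so $-v\in N_X(\bar x)$. ∎

**Remark 1** Formal differentiation of (1), with slope $0$ or $1$ at a gate whose input is zero, may return a vector outside $\partial f(x)$ [2]. Kakade and Lee [11] avoid this by coordinating the choices at different gates. For the formula of Theorem 2, any choices select an active leaf, so the result always belongs to $\partial_Bf(x)$.

### 4.2 A rate independent of the dimension

Let $\partial_\delta f(x)=\mathrm{con}\bigcup_{\|y-x\|\le\delta}\partial f(y)$ be the Goldstein subdifferential [9].

**Theorem 3** *Suppose in addition that each $\nabla f_l$ is bounded by $K$ and $K$-Lipschitz on $R^n$. The formula in Theorem 2 can be chosen so that the following holds with unit widths. There are $C,\mu_0>0$, depending only on $m$, $K$ and $\rho$, such that*

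$$\mathrm{dist}\big(\nabla_x\tilde f(x,\mu),\partial_\delta f(x)\big)\le\delta,\qquad\delta=C\mu^{1/5},$$

*for all $x\in R^n$ and $0<\mu\le\mu_0$. If $\rho$ has bounded support, we can take $\delta=C\mu^{1/4}$. If $\rho$ is bounded, then $\nabla_x\tilde f(\cdot,\mu)$ is $(C/\mu)$-Lipschitz for these $\mu$.*

*Proof* We replace the Whitney functions by explicit ones. For nonempty closed $B$, consider the Lasry–Lions function [13]

$$q_B(x)=\sup_y\{d_B(y)^2-2\|x-y\|^2\}.$$

Taking $y=x$, and using $d_B(y)\le d_B(x)+\|x-y\|$, we get $d_B^2\le q_B\le2d_B^2$. The function $q_B+2\|\cdot\|^2$ is convex. The function

$$q_B(x)-2\|x\|^2=\sup_y\{d_B(y)^2-\|y\|^2-\|y-2x\|^2\}$$

is concave, because the expression in braces is jointly concave. Hence $\nabla q_B$ exists and is $4$-Lipschitz. It vanishes on $B$, so $\|\nabla q_B\|\le4d_B$.

Put $r_B=\sqrt{1+q_B}-1$ and $H(t)=\min(t,t^2)$. The bounds on $q_B$ give

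$$\tfrac13H(d_B)\le r_B\le2H(d_B),\qquad\|\nabla r_B\|\le2\min(1,d_B),\tag{11}$$

and show that $\nabla r_B$ is $6$-Lipschitz. In (6), choose

$$\theta_l=r_{E_l},\qquad e_L=3(4mK+3)\,r_{B_L}.$$

Since $\omega(p,q)\le\min(K\|p-q\|,2K)$, the derivation of (5) gives $f-U_L\le(4mK+2)H(d_{B_L})$. Thus

$$M_L\ge f+H(d_{B_L}),\tag{12}$$

and the proofs of Theorems 1 and 2 apply. Below, $C$ denotes constants depending only on $m$, $K$ and $\rho$. All $\nabla h_{Ll}$ are bounded by $C$ and are $C$-Lipschitz. If $\rho$ is bounded, (9) shows that each level of the tree adds at most $C/\mu$ to the Lipschitz constant of the gradient. This proves the last assertion.

Fix $x$ and $\tau$ with $4m^2\kappa\mu\le\tau\le1$. Call a leaf $h_{Ll}$ *nearly active* if

$$M_L(x)\le f(x)+\tau\quad\text{and}\quad h_{Ll}(x)\ge M_L(x)-\tau.$$

For such a leaf, (12) gives $d_{B_L}(x)\le\sqrt\tau$. The function $f_l-f$ is $2K$-Lipschitz and nonpositive on $B_L$, so

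$$\theta_l(x)\le f_l(x)-f(x)+e_L(x)+\tau\le C\sqrt\tau.$$

By (11), a point $y\in E_l$ nearest to $x$ satisfies

$$\|y-x\|\le C\tau^{1/4},\qquad\|\nabla h_{Ll}(x)-\nabla f_l(y)\|\le C\tau^{1/4},$$

and $\nabla f_l(y)\in\partial f(y)$.

If a leaf is not nearly active, some node on its path loses its comparison by more than $\tau/m$. After smoothing it still loses by more than $\tau/m-2m\kappa\mu\ge\tau/(2m)$. By Markov's inequality,

$$\lambda_{Ll}(x,\mu)\le\Phi\big(-\tau/(2m\mu)\big)\le m\kappa\mu/\tau.$$

Moving all these weights to an active leaf changes (10) by at most $C\mu/\tau$. Taking $\tau=\mu^{4/5}$ proves the first estimate for small $\mu$. If $\rho$ is supported in $[-T,T]$, take $\tau=(4m^2\kappa+2mT)\mu$. These weights are then zero, and the second estimate follows. ∎

**Remark 2** Theorems 2 and 3 show that no obstruction to consistency comes from the function itself. They do not claim that the formula is cheap to find or to evaluate.

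## 5 Vector-valued maps

Theorem 2 can be applied to each component of a map $F$. Every limit of smoothed Jacobians then has its $i$th row in $\partial F_i(x)$, which is the rowwise notion of generalized Jacobian used in [7]. Consistency with the Clarke Jacobian is much more restrictive.

We consider continuous piecewise affine maps $F:R^n\to R^n$, with finitely many pieces, whose Jacobians are symmetric wherever they exist. These are the gradients of $C^1$ piecewise quadratic functions on polyhedral partitions. They include the projection $\Pi_X$ onto a nonempty convex polyhedron $X$, whose Jacobians are orthogonal projectors [8, Chapter 4].

**Theorem 4** *For such a map $F$, the following statements are equivalent.*

*(i) $F$ has a formula that is consistent for some density.*

*(ii) $F$ has a formula that is consistent for every density.*

*(iii) There are unit vectors $v_i$, numbers $\gamma_i\ne0$ and distinct hyperplanes $H_i=\{x\mid v_i^Tx=\beta_i\}$, finite in number, such that*

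$$F(x)=Ax+b+\sum_i\gamma_iv_i\,(v_i^Tx-\beta_i)_+\tag{13}$$

*and, for every $x$, the vectors $v_i$ with $x\in H_i$ are linearly independent.*

The path argument in Step 2 below is related to an observation of Saremi [16] on neural networks with symmetric Jacobians.

*Proof* Assume (iii). For the formula (13), every limit at $x$ of Jacobians of $F$ or $\tilde F$ lies in

$$Z=\Big\{A+\sum_i\lambda_i\gamma_iv_iv_i^T\ \Big|\ \lambda_i\in\partial(t)_+\big|_{t=v_i^Tx-\beta_i}\Big\}.$$

By linear independence, each admissible choice with all $\lambda_i\in\{0,1\}$ occurs on an open set whose closure contains $x$. The corresponding matrix lies in $\partial F(x)$ and, by a diagonal sequence, in $G_{\tilde F}(x)$. Both sets therefore equal $Z$, which proves (ii). Clearly (ii) implies (i).

Now assume (i), and fix $\bar x$.

*Step 1: linearization.* Evaluate the smoothed formula at $\bar x+\mu y$, and let $\bar z_j,\bar w_j$ be the exact values at $\bar x$. By induction on $j$, the smoothed values are $\bar z_j+\mu\xi_j+o(\mu)$ and $\bar w_j+\mu\zeta_j+o(\mu)$. Here $\xi_j$ is the derivative of $h_j$ applied to $(y,\zeta_1,\dots,\zeta_{j-1})$. If $\bar z_j=0$, then $\zeta_j=\phi(\xi_j,c_j)$ by homogeneity. If $\bar z_j>0$ or $\bar z_j<0$, then $\zeta_j=\xi_j$ or $\zeta_j=0$, respectively, by (2) and $\phi(-t,1)\to0$ as $t\to\infty$. In these three cases the slope of the gate tends to $\Phi(\xi_j/c_j)$, $1$ and $0$.

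Eliminating the gates with $\bar z_j\neq0$ and renumbering, we obtain a network

$$\xi_j=a_j^Ty+\sum_{i<j}p_{ji}\zeta_i,\qquad\zeta_j=\phi(\xi_j,c_j),\qquad N_c(y)=J_0y+\sum_jb_j\zeta_j,$$

whose coefficients do not depend on $c$. By the chain rule, $D_x\tilde F(\bar x+\mu y,\mu)\to DN_c(y)$. Consistency gives

$$DN_c(y)\in\partial F(\bar x)\qquad\text{for all }y\text{ and all }c>0.\tag{14}$$

The same expansion with $\phi(t,0)=(t)_+$ shows that $N_0$ is the directional derivative of $F$ at $\bar x$. Since $F$ is piecewise affine, $F(\bar x+y)=F(\bar x)+N_0(y)$ for small $y$.

A *path* is a sequence $j_1<\dots<j_k$ for which $a_{j_1}$, $p_{j_2j_1},\dots,p_{j_kj_{k-1}}$ and $b_{j_k}$ are all nonzero. Gates that cannot be reached from the input through nonzero coefficients have constant outputs, which tend to zero with their widths. As $\partial F(\bar x)$ is closed, deleting them preserves (14), and it does not change $N_0$. Gates from which the output cannot be reached may also be deleted. So we may assume that every gate lies on a path.

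*Step 2: the network splits.* Define

$$\alpha_j(\lambda)=a_j+\sum_{i<j}p_{ji}\lambda_i\alpha_i(\lambda),\qquad J(\lambda)=J_0+\sum_j\lambda_jb_j\alpha_j(\lambda)^T.$$

These polynomials are affine in each variable, and $\alpha_j$ depends only on $\lambda_1,\dots,\lambda_{j-1}$. Different increasing sequences of gates contribute different monomials, so no $\alpha_j$ is identically zero. We have $DN_c(y)=J(\lambda)$ with $\lambda_j=\Phi(\xi_j/c_j)$. We claim that $J(\lambda)$ is symmetric for every $\lambda$.

For $t\ne0$ let $\chi(t)=\phi(t,1)/t$, so that $\chi(-t)=1-\chi(t)$. On the open interval $I=\{t>0\mid\Phi(t)<1\}$, the function $\chi(t)=1+\phi(-t,1)/t$ is continuous and strictly decreasing, and $\Phi$ is not constant. Choose $y$ and $t_j',t_j''\in I$ with $\Phi(t_j')\ne\Phi(t_j'')$ such that

$$\alpha_j(\chi(t_1),\dots,\chi(t_{j-1}))^Ty\ne0\quad\text{for all }j\text{ and all }t_i\in\{\pm t_i',\pm t_i''\}.\tag{15}$$

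This is possible because $(y,\chi(t_1'),\chi(t_1''),\dots)$ ranges over a nonempty open set, and (15) excludes only the zeros of finitely many nonzero polynomials.

Now choose the widths in order. If $\xi_j\ne0$, let $t_j$ be either $\mathrm{sign}(\xi_j)t_j'$ or $\mathrm{sign}(\xi_j)t_j''$, and set $c_j=\xi_j/t_j>0$. Then $\zeta_j=\chi(t_j)\xi_j$ and $\lambda_j=\Phi(t_j)$. Inductively, $\xi_j$ equals the expression in (15), so it is indeed nonzero.

Thus, after any choices at the earlier gates, two distinct values of $\lambda_j$ are available. By (14), $J-J^T$ vanishes at all the resulting vectors $\lambda$. As an affine function of the last variable it vanishes at two points, so both of its coefficients vanish after any earlier choices. Repeating this argument backwards gives $J\equiv J^T$.

For a path $j_1<\dots<j_k$, the coefficient of $\lambda_{j_1}\cdots\lambda_{j_k}$ in $J$ is a nonzero multiple of $b_{j_k}a_{j_1}^T$. Its symmetry means that $b_{j_k}$ and $a_{j_1}$ are parallel. Two paths through a gate can be spliced at that gate. Hence the initial and final vectors of all paths through a given gate span a single line. If $p_{ji}\ne0$, then gates $i$ and $j$ lie on a common path and have the same line. Grouping the gates by their lines, we obtain

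$$N_c(y)=J_0y+\sum_kv_k\psi_k(v_k^Ty).$$

Here the $v_k$ are pairwise nonparallel unit vectors, and $\psi_k$ is a network in one variable that uses only the gates of group $k$.

Write $\psi_k^\varepsilon$ for this network when all its widths equal $\varepsilon$. The function $\psi_k^0$ is positively homogeneous, with slopes $q_k^-$ and $q_k^+$ on the two half-lines. With $\gamma_k=q_k^+-q_k^-$ and a suitable matrix $\bar A$,

$$F(\bar x+y)=F(\bar x)+\bar Ay+\sum_k\gamma_kv_k(v_k^Ty)_+\qquad\text{for small }y.\tag{16}$$

*Step 3: linear independence.* Let $\Sigma$ be the set of sign vectors $(\mathrm{sign}\,v_k^Ty)_k$ with no zero entry. Then $\Sigma=-\Sigma$, and by (16) the set $\partial F(\bar x)$ is a translate of

$$\mathrm{con}\Big\{\tfrac12\sum_k\sigma_k\gamma_kv_kv_k^T\ \Big|\ \sigma\in\Sigma\Big\}.\tag{17}$$

Fix $t\ne0$. As $\varepsilon\downarrow0$, we have $(\psi_k^\varepsilon)'(t)\to(\psi_k^0)'(t)$. This follows by induction over the gates. If the exact input of a gate is nonzero at $t$, its slope converges. If the input is zero, then so is its derivative, by homogeneity, and the slope does not matter. On the other hand, $\psi_k^\varepsilon(t)=\varepsilon\psi_k^1(t/\varepsilon)$. So as $\varepsilon\to\infty$, the derivative tends to $(\psi_k^1)'(0)$, whatever the sign of $t$.

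Let $y$ have sign vector $\sigma\in\Sigma$. Send the widths of one group $i$ to infinity and all other widths to zero. Applying (14) at $y$ and $-y$, we find $V_+,V_-\in\partial F(\bar x)$ with

$$V_+-V_-=\sum_{k\ne i}\sigma_k\gamma_kv_kv_k^T.\tag{18}$$

Given a matrix $S$, let $\nu_k=\gamma_kv_k^TSv_k$, and let $\sigma$ maximize $\sum_k\sigma_k\nu_k$ over $\Sigma$, with value $W$. By (17), the functional $V\mapsto\mathrm{tr}(SV)$ varies by exactly $W$ on $\partial F(\bar x)$. Hence (18) gives $W-\sigma_i\nu_i\le W$, that is,

$$\sigma_i\nu_i\ge0\qquad\text{for all }i.\tag{19}$$

Suppose that the $v_k$ with $\gamma_k\ne0$ are linearly dependent. Take a minimal dependent subset, say $v_1,\dots,v_d$, so that $\sum_{i\le d}u_iv_i=0$ with all $u_i\ne0$. Since the vectors are pairwise nonparallel, $d\ge3$. The matrices $v_iv_i^T$, $i\le d$, are linearly independent: in the basis $v_1,\dots,v_{d-1}$ of their span, the first $d-1$ are the diagonal matrix units and the last has a nonzero off-diagonal entry.

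We can therefore choose $S$ with $\nu_i=u_i$ for $i\le d$. By (19), some $y$ satisfies $u_iv_i^Ty>0$ for all $i\le d$. This contradicts $\sum_{i\le d} u_iv_i=0$.

*Step 4: the global formula.* Let $H$ be a hyperplane with a fixed unit normal $v$. By (16), near any point of $H$ the Jacobian of $F$ jumps across $H$ by a constant matrix $\gamma vv^T$, where $\gamma$ may be zero. The number $\gamma$ is locally constant on $H$, hence constant. It is nonzero for only finitely many hyperplanes, because $F$ has finitely many pieces. Subtracting the corresponding terms of (13) from $F$ leaves a locally affine, hence affine, map. Step 3 gives the linear independence in (iii). ∎

**Corollary 2** *Let $X\subseteq R^n$ be a nonempty convex polyhedron and fix a density. The projection $\Pi_X$ has a consistent formula if and only if $X$ is a product of closed intervals, possibly unbounded or degenerate, in some orthonormal coordinates.*

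*Proof* The projection onto $[\ell,u]$ is $\ell+(t-\ell)_+-(t-u)_+$, with the obvious changes for infinite or equal endpoints. So the projection onto a box satisfies (iii).

Conversely, let $\Pi_X$ satisfy (iii). Two cells adjacent along $H_i$ have Jacobians $P$ and $P+\gamma_iv_iv_i^T$, both orthogonal projectors. Comparing traces shows that $\gamma_i$ is an integer. Evaluating their quadratic forms at $v_i$ shows that $|\gamma_i|\le1$. Replacing $(v_i,\beta_i)$ by $(-v_i,-\beta_i)$ changes only the sign of $\gamma_i$ and the affine part of (13), so we may assume that all $\gamma_i=1$. Then $0\preceq P$ and $P+v_iv_i^T\preceq I$ give $Pv_i=0$.

If $H_i$ and $H_j$ are not parallel, they meet. By linear independence at a common point, there are Jacobians $Q$ and $Q+v_iv_i^T+v_jv_j^T$. Evaluating at $v_i$ gives $1+(v_i^Tv_j)^2\le1$. Thus any two normals are parallel or orthogonal.

The matrix $A$ differs from $P$ by a sum of matrices $v_kv_k^T$, so it is symmetric and has each $v_i$ as an eigenvector. Choose an orthonormal eigenbasis of $A$ containing all the directions $v_i$. In this basis, each coordinate of $\Pi_X(x)$ depends only on the same coordinate of $x$. The range $X$ of $\Pi_X$ is therefore a product of intervals. ∎

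**Example 4** Let $X=\{x\in R^2\mid0\le x_2\le x_1\}$. By Theorem 2, every scalar function $u^T\Pi_X$ has a consistent formula. By Corollary 2, $\Pi_X$ has none, however many gates and whichever $C^1$ functions are used.

**Remark 3** When (iii) fails, Theorem 4 says that every formula, with every density, loses consistency for some constant widths. It does not exclude a formula whose smoothing is consistent for one specially tuned choice of widths. We leave that question open.
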